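\documentclass[runningheads]{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PBTD}{\mathrm{PBTD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\LINSET}{\mathrm{LINSET}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\seq}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Preference-based Teaching of Semi-linear Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gao, Ries, Simon and Zilles showed that a linear set with $k$ generators can be taught with $k+1$ examples in the preference-based model, however large the generators are. We determine how far this extends to semi-linear sets: unions of $m$ linear sets with $k$ generators each have a finite preference-based teaching dimension (PBTD) if and only if $m=1$ or $k=1$. In particular, the PBTD is infinite already for unions of two subsets of $\nats_0$ with two generators each. For $m\ge2$ and $k\ge5$ the failure is as severe as possible. If constants and generators are bounded by a sufficiently large number $N$, then every teacher that is valid in the sense of Goldman and Mathias needs $\Omega(mk\log N)$ examples, which is the order of the number of bits needed to write the concept down. For $k=1$, that is, for unions of $m$ arithmetic progressions, $7m^2$ examples suffice, whereas a teacher who uses only positive examples needs between $2^m$ and $m2^m$.
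\end{abstract}

\section{Introduction}

In the model of preference-based teaching, due to Gao, Ries, Simon and Zilles~\cite{GRSZ}, a teacher and a student interact as follows:
\begin{itemize}
\item They share a concept class $\cL$ and a preference relation on it.
\item The teacher selects a set of examples labeled according to the target concept.
\item The student returns the most preferred concept that fits these examples.
\end{itemize}
The number of examples needed in the worst case, under the best preference relation, is the preference-based teaching dimension $\PBTD(\cL)$. The model satisfies the validity condition by which Goldman and Mathias~\cite{GM} rule out coding tricks. Kirkpatrick, Simon and Zilles~\cite{KSZ} later characterized the number of examples needed by the best of all valid teachers. It is called the no-clash teaching dimension $\NCTD(\cL)$.

The main algebraic application in~\cite{GRSZ}, which continues~\cite{GSZ}, concerns linear subsets of $\nats_0$. A linear set with $k$ generators can be taught with $k+1$ positive examples, independently of the size of the numbers that describe it. The motivation given there for studying these sets is that their finite unions, the \emph{semi-linear sets}, are central to formal language theory~\cite{Parikh}. This raises the question whether the bound survives the taking of unions.

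Semi-linear sets have been studied in other learning models~\cite{Abe,Takada}; see also~\cite{GHL} for recent work on learning unions of residue classes with queries. For disjoint unions of balls or of boxes, the PBTD is linear in the number of components~\cite{GKRSZ}. For unions of linear sets we are not aware of any earlier bound on $\PBTD$ or $\NCTD$, apart from the lower bounds inherited from a single linear set. The VC-dimension gives no guidance, since it is infinite already for linear sets with one generator.

We consider unions of at most $m$ linear sets, each with at most $k$ generators, and prove the following.

(i) The PBTD is finite if and only if $m=1$ or $k=1$. The critical case $m=k=2$ is treated in Section~\ref{sec:two}. If all components must have origin $0$, then three components with three generators already give an infinite PBTD.

(ii) For $m\ge2$ and $k\ge5$, no other valid model of teaching can help. With constants and generators bounded by $N$, both $\NCTD$ and $\PBTD$ are $\Theta(mk\log N)$ once $N$ exceeds a fixed polynomial in $mk$. The implied constants are absolute. Thus the trivial counting bound is tight in all three parameters (Appendix~\ref{app}).

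(iii) For $k=1$, the PBTD lies between $\Omega(m^{3/2}/\sqrt{\log m})$ and $7m^2$, while at least $2^m$ examples are needed if only positive ones are allowed (Section~\ref{sec:ap}). The conclusions of~\cite{GRSZ} raise the issue of whether negative examples can improve on teaching by spanning sets. For this class the improvement is exponential.

The lower bounds in (i) and (ii) rest on one observation, made in Section~\ref{sec:window}. A linear set is easy to teach because its generators can be read off from its first elements. A second linear set with only two generators can hide these elements, and indeed everything except an arbitrarily chosen window. Seen through a window, a linear set can be very complicated.

\section{Basic Definitions and Facts}\label{sec:def}

We write $\nats_0$ for the non-negative integers, $\nats$ for the positive integers and $[n]$ for $\{1,\ldots,n\}$. Logarithms are to the base $2$. For $\theta\in\reals$, let $\fr(\theta)=\theta-\lfloor\theta\rfloor$, and let $\|\theta\|$ be the distance from $\theta$ to the nearest integer.

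A concept class $\cL$ is a family of subsets of some universe. A concept $L$ is \emph{consistent} with a set $T$ of labeled examples if $x\in L$ for all $(x,+)\in T$ and $x\notin L$ for all $(x,-)\in T$. By $\TD_{min}(\cL)$ we denote the smallest size of a set $T$ with which exactly one concept of $\cL$ is consistent. A \emph{teacher} assigns to every $L\in\cL$ a set $T(L)$ with which $L$ is consistent. Its \emph{order} is $\sup_L|T(L)|$.

\begin{definition}[\cite{GRSZ,KSZ}]
A teacher $T$ is \emph{preference-based} if there is a strict partial order $\prec$ on $\cL$ such that $L'\prec L$ whenever $L'\ne L$ is consistent with $T(L)$. It is \emph{non-clashing} if there are no two distinct concepts $L,L'$ that are both consistent with $T(L)\cup T(L')$. The smallest orders of such teachers (possibly $\infty$) are denoted by $\PBTD(\cL)$ and $\NCTD(\cL)$, respectively. The smallest order of a preference-based teacher that uses only positive examples is denoted by $\PBTD^+(\cL)$.
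\end{definition}

A teacher belongs to a valid teacher/learner pair in the sense of~\cite{GM} if and only if it is non-clashing~\cite{KSZ}. Clearly
\[
\NCTD(\cL)\le\PBTD(\cL)\le\PBTD^+(\cL)\enspace,
\]
and none of these numbers increases when we pass to a subclass.

A set $S\seq L$ is a \emph{spanning set} of $L$ if every concept that contains $S$ contains $L$. It is a \emph{weak spanning set} of $L$ if no concept $L'$ satisfies $S\seq L'\subsetneq L$.

\begin{lemma}[{\cite[Sections 2 and 4]{GRSZ}}]\label{lem:known}
\begin{enumerate}
\item If $\cL'\seq\cL$ is finite and non-empty, then $\PBTD(\cL)\ge\TD_{min}(\cL')$.
\item If every concept has a spanning set of size at most $t$, then $\PBTD^+(\cL)\le t$.
\item If some concept has no weak spanning set of size less than $t$, then $\PBTD^+(\cL)\ge t$.
\end{enumerate}
\end{lemma}

\paragraph{Copies and cubes.}
Let $\cC$ be a class over a universe $X$. A \emph{copy} of $\cC$ is a class $\{K\cup\iota(C):C\in\cC\}$, where $\iota:X\to\nats_0$ is injective and $K\seq\nats_0$ is disjoint from $\iota(X)$. An example outside $\iota(X)$ has the same label in all these concepts, so a copy of $\cC$ has the same $\TD_{min}$ as $\cC$.

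An \emph{$n$-cube} is a class $\{K\cup\bigcup_{i\in Y}X_i:Y\seq[n]\}$, where $K,X_1,\ldots,X_n$ are pairwise disjoint and the $X_i$ are non-empty. A copy of an $n$-cube is an $n$-cube. The next lemma is the degree bound of~\cite{KSZ}.

\begin{lemma}\label{lem:cube}
If $\cL$ contains an $n$-cube, then $\NCTD(\cL)\ge n/2$.
\end{lemma}

\begin{proof}
There are $n2^{n-1}$ pairs of concepts in the cube that differ in exactly one set $X_i$. For each pair, one of the two teaching sets must contain an example from $X_i$. An example in a given teaching set serves at most one pair. Hence the $2^n$ teaching sets have average size at least $n/2$. \qed
\end{proof}

\paragraph{Predictors.}
A \emph{predictor} is a rule that, for $x=0,1,2,\ldots$, guesses whether $x\in L$ from the labels of $0,\ldots,x-1$. The next lemma adapts to infinite classes the fact that self-directed learning bounds recursive teaching~\cite{DFSZ}.

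\begin{lemma}\label{lem:pred}
Let $\cL$ be a class over $\nats_0$. If some predictor errs at most $t$ times on every $L\in\cL$, then $\PBTD(\cL)\le t$. In particular, $\PBTD(\cL)\le\log|\cL|$ if $\cL$ is finite.
\end{lemma}

\begin{proof}
Let $E(L)$ be the set of points at which the predictor errs on $L$. The first point $x$ at which two concepts $L,L'$ differ is also the first point at which $E(L)$ and $E(L')$ differ. Put $L'\prec L$ if $x\in E(L')$. This is a lexicographic order on the sets $E(L)$ and hence a strict linear order on $\cL$. Let $T(L)$ be $E(L)$, labeled according to $L$. If $L'\neq L$ is consistent with $T(L)$, then $x\notin E(L)$ and therefore $L'\prec L$.

For the second assertion, predict by a majority vote among the concepts that agree with all labels seen so far. Each error eliminates at least half of them. \qed
\end{proof}

\section{Preference-based Teaching of Unions of Linear Sets}\label{sec:results}

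For a finite set $G\subset\nats$, let $\spn{G}=\{\sum_{g\in G}a_gg: a_g\in\nats_0\}$. A \emph{linear set} is a set $c+\spn{G}$ with a \emph{constant} $c\in\nats_0$ and a non-empty set $G$ of \emph{generators}. We study the following classes over $\nats_0$:
\begin{itemize}
\item $\SL_{m,k}$ consists of the non-empty unions of at most $m$ linear sets, each with at most $k$ generators.
\item $\SL_{m,k}[N]$ is the finite subclass in which all constants and generators are at most $N$.
\item $\LINSET_k$ consists of the sets $\spn{G}$ with $1\le|G|\le k$, as in~\cite{GRSZ}.
\end{itemize}
The class $\SL_{1,k}$ is called $\LINSET'_k$ in~\cite[Section 6]{GRSZ}, where it is shown that
\begin{equation}\label{eq:known}
\PBTD^+(\SL_{1,k})=k+1\enspace.
\end{equation}
Our results for $m\ge2$ are as follows.

\begin{theorem}\label{th:dichotomy}
$\PBTD(\SL_{m,k})$ is finite if and only if $m=1$ or $k=1$, and the same holds for $\PBTD^+$. Moreover, for all $N\ge2$,
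\begin{equation}\label{eq:loglog}
\PBTD(\SL_{2,2}[N])\ge\log\log N-6\enspace.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:tight}
There is an absolute constant $\gamma>0$ such that, for all $m\ge2$, $k\ge5$ and $N\ge(mk)^\gamma$,
\[
\frac{mk\log N}{\gamma}\le\NCTD(\SL_{m,k}[N])\le\PBTD(\SL_{m,k}[N])\le m(k+1)\log(N+1)\enspace.
\]
In particular, $\NCTD(\SL_{2,5})=\infty$.
\end{theorem}

\begin{theorem}\label{th:ap}
For all $m\ge1$, we have
\[
2^m\le\PBTD^+(\SL_{m,1})\le m2^m\quad\mbox{and}\quad\PBTD(\SL_{m,1})\le7m^2\enspace.
\]
Moreover, $\NCTD(\SL_{m,1})=\Omega(m^{3/2}/\sqrt{\log m})$.
\end{theorem}

The finite cases of Theorem~\ref{th:dichotomy} follow from~(\ref{eq:known}) and Theorem~\ref{th:ap}. The infinite cases follow from~(\ref{eq:loglog}) by monotonicity. We prove~(\ref{eq:loglog}) in Section~\ref{sec:two} and Theorem~\ref{th:ap} in Section~\ref{sec:ap}. The proof of Theorem~\ref{th:tight} is longer and is given in full in Appendix~\ref{app}.

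\section{A Technique for Proving Lower Bounds}\label{sec:window}

We use the standard description of a semigroup with two generators~\cite{RG}. Let $r,s\ge2$ be coprime, let $y\in\ints$, and let $j\in\{0,\ldots,r-1\}$ satisfy $js\equiv y\pmod r$. Then
\begin{equation}\label{eq:apery}
y\in\spn{r,s}\iff y\ge js\enspace.
\end{equation}
In particular, $\spn{r,s}$ contains every integer $y\ge(r-1)s$.

\begin{definition}
Let $1\le M\le W$. A set $C\seq\{0,\ldots,M-1\}$ is a \emph{$(k,W)$-window of length $M$} if there are a set $G\seq[W]$ with $|G|\le k$ and $\gcd(G)=1$, and a number $w\in\{0,\ldots,W\}$, such that
\[
C=\{x\in\{0,\ldots,M-1\}: w+x\in\spn{G}\}\enspace.
\]
\end{definition}

The following lemma shows that a single additional linear set suffices to cut out any such window.

\begin{lemma}[Window Lemma]\label{lem:window}
Let $k\ge2$ and let $\cC$ be a class of $(k,W)$-windows of length $M$. Then $\SL_{2,k}[11W^3]$ contains a copy of $\cC$.
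\end{lemma}

\begin{proof}
Put
\[
r=W+M+1\ ,\quad d=Mr+1\ ,\quad s=r+d\ ,\quad R=\spn{r,s}\enspace.
\]
The numbers $r$ and $s$ are coprime. Consider the arithmetic progression
\[
\psi(y)=Wr+dy=(W-y)r+ys\qquad(y\in\nats_0)\enspace.
\]
For $y\le r-1$, (\ref{eq:apery}) shows that $\psi(y)\in R$ iff $y\le W$. For $y\ge r$ we have $\psi(y)\ge\psi(r)=rs-(M+1)r>(r-1)s$, so that $\psi(y)\in R$. Hence
\begin{equation}\label{eq:mask}
\psi(y)\notin R\iff W+1\le y\le W+M\enspace.
\end{equation}
Define $\iota(x)=\psi(W+1+x)$ for $0\le x<M$. Given $C\in\cC$, with $G$ and $w$ as in the definition of a window, let
\[
V_C=\psi\bigl(W+1-w+\spn{G}\bigr)=\psi(W+1-w)+\spn{dG}\enspace.
\]
This is a linear set with at most $k$ generators, and $V_C\sm R=\iota(C)$ by~(\ref{eq:mask}). The sets $R\cup V_C=R\cup\iota(C)$ therefore form a copy of $\cC$. Since $r\le3W$ and $d\le4W^2$, all constants and generators are at most $11W^3$. \qed
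\end{proof}

\section{Unions of Two Linear Sets with Two Generators}\label{sec:two}

For an odd prime $p$, let $\cB_p=\{B_1,\ldots,B_{p-1}\}$, where
\[
B_a=\{x\in\{0,\ldots,p-1\}:(ax\bmod p)<p/2\}\enspace.
\]
These sets are pairwise distinct: modulo $p$, the elements of $B_a$ sum to $a^{-1}(p^2-1)/8$, and $p$ does not divide $(p^2-1)/8$. We first observe that they all occur as windows.

\begin{lemma}\label{lem:bohr-window}
Every $B_a\in\cB_p$ is a $(2,p^3)$-window of length $p$.
\end{lemma}

\begin{proof}
Choose $h$ with $p^2<h<p^2+p$ and $ah\equiv1\pmod p$. Let $G=\{p,h\}$ and $w=p(p^2-1)/2$. Fix $0\le x<p$ and put $j=ax\bmod p$. Then $jh\equiv w+x\pmod p$. By~(\ref{eq:apery}), $w+x\in\spn{G}$ iff $w+x\ge jh$. If $j\le(p-1)/2$, then $jh\le(p^2+p)(p-1)/2=w$. If $j\ge(p+1)/2$, then $jh>p^2(p+1)/2\ge w+p$. Thus $w+x\in\spn{G}$ iff $x\in B_a$. \qed
\end{proof}

We next show that no concept of $\cB_p$ is easy to teach. A plain application of Dirichlet's principle does not suffice, because the teacher can choose $x$ such that $ax/p$ is extremely close to a point where the label changes. We therefore separate the examples by scale. Hensley~\cite{Hensley} used Diophantine approximation in a related way for lattice polytopes.

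\begin{lemma}\label{lem:return}
Let $\theta_1,\ldots,\theta_t\in\reals\sm\frac12\ints$. Then there is an integer $u$ with $1<u<6^{2^t}$ such that, for every $i$, the numbers $\sin(2\pi u\theta_i)$ and $\sin(2\pi\theta_i)$ have the same sign.
\end{lemma}

\begin{proof}
Let $\delta_i>0$ be the distance from $\theta_i$ to $\frac12\ints$, and assume $\delta_1\ge\ldots\ge\delta_t$. Put $P_0=1$ and $P_i=P_{i-1}\lceil1/\delta_i\rceil$. Let $j\ge0$ be the smallest index such that $j=t$ or $\delta_{j+1}<1/(6P_j)$. For $1\le i\le j$ we have $\lceil1/\delta_i\rceil\le6P_{i-1}$ and hence $6P_i\le(6P_{i-1})^2$. It follows that $6P_j\le6^{2^t}$.

Divide $[0,1)^j$ into $P_j$ half-open boxes with side lengths $1/\lceil1/\delta_i\rceil$. Two of the vectors $(\fr(2h\theta_i))_{i\le j}$, $h=0,\ldots,P_j$, lie in the same box. Hence there is an $h\in[P_j]$ with $\|2h\theta_i\|<\delta_i$ for all $i\le j$. (For $j=0$, take $h=1$.) Let $u=2h+1$, so that $1<u\le3P_j<6^{2^t}$.
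\begin{description}
\item[Case 1: $i\le j$.] Modulo $1$, the number $u\theta_i$ differs from $\theta_i$ by less than $\delta_i$. So the sign does not change.
\item[Case 2: $i>j$.] Write $\theta_i=z/2+\varepsilon\delta_i$ with $z\in\ints$ and $\varepsilon\in\{-1,1\}$. Since $u$ is odd, $u\theta_i\equiv z/2+\varepsilon u\delta_i\pmod1$. Since $0<u\delta_i\le3P_j\delta_{j+1}<1/2$, the sign does not change. \qed
\end{description}
\end{proof}

\begin{lemma}\label{lem:bohr-td}
If $p\ge6^{2^t}$ is a prime, then $\TD_{min}(\cB_p)\ge t+1$.
\end{lemma}

\begin{proof}
Suppose that $B_a$ is consistent with a set $T$ of at most $t$ labeled examples. We may ignore the example $0$, which belongs to all concepts. An example $x\neq0$ belongs to $B_b$ iff $\sin(2\pi bx/p)>0$. Apply Lemma~\ref{lem:return} to the numbers $ax/p$, where $x$ ranges over the non-zero examples in $T$. We obtain a number $u$ with $1<u<p$ such that $B_{ua\bmod p}$ is consistent with $T$. This concept differs from $B_a$. \qed
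\end{proof}

\begin{proof}[of inequality~(\ref{eq:loglog})]
Let $t=\lfloor\log\log N\rfloor-6$; we may assume $t\ge0$. By Bertrand's postulate there is a prime $p$ between $6^{2^t}$ and $2\cdot6^{2^t}$. It satisfies $11p^9\le2^{13+24\cdot2^t}\le2^{2^{t+6}}\le N$. By Lemmas~\ref{lem:window} and~\ref{lem:bohr-window}, $\SL_{2,2}[N]$ contains a copy of $\cB_p$. Lemmas~\ref{lem:known} and~\ref{lem:bohr-td} give $\PBTD(\SL_{2,2}[N])\ge t+1>\log\log N-6$. \qed
\end{proof}

The constants can be eliminated at the price of one more component and one more generator.

\begin{corollary}\label{cor:origin}
The class of unions of three sets from $\LINSET_3$ has infinite $\PBTD$.
\end{corollary}

\begin{proof}
The concepts in our copy of $\cB_p$ have the form $L=R\cup(c+\spn{g,h})$ with a fixed set $R=\spn{r,s}$. Fix an odd number $z\ge rs$, so that $R$ contains all integers $y\ge z$. We claim that
\[
\spn{2}\cup\spn{z,2r,2s}\cup\spn{z+2c,2g,2h}=\spn{2}\cup(z+2L)\enspace.
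\]
Only odd numbers need to be checked. The odd elements of $\spn{z,2r,2s}$ form the set $z+2R$. The odd elements of $\spn{z+2c,2g,2h}$ are those of $z+2(c+\spn{g,h})$, together with some numbers that are at least $3z$ and hence lie in $z+2R$. This proves the claim. The sets $\spn{2}\cup(z+2L)$ form another copy of $\cB_p$, and $p$ can be arbitrarily large. \qed
\end{proof}

\section{Unions of Arithmetic Progressions}\label{sec:ap}

In this section we prove Theorem~\ref{th:ap}. A \emph{progression} is a linear set $c+\spn{g}$ with one generator. We use the theorem of Crittenden and Vanden Eynden~\cite{CV} (see~\cite{BBMST} for a short proof): \emph{if $n$ residue classes cover $2^n$ consecutive integers, then they cover $\ints$.}

\begin{lemma}\label{lem:cover}
Let each of $A_1,\ldots,A_n$ be empty, a singleton or a progression, and let $g\in\nats$. If $A_1\cup\ldots\cup A_n$ contains $y+jg$ for all $0\le j<t$ but does not contain $y+tg$, then $t<2^n$.
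\end{lemma}

\begin{proof}
Let $J_i=\{j\in\nats_0:y+jg\in A_i\}$, and discard all $i$ for which $J_i$ has no element below $t$. Each remaining $J_i$ is a singleton $\{j_i\}$ or a progression $j_i+\spn{e_i}$, where $j_i<t$. In the first case put $e_i=t+1$. The residue classes $j_i+e_i\ints$ cover $0,\ldots,t-1$ but not $t$. Hence $t<2^n$. \qed
\end{proof}

\paragraph{Positive examples only.}
The lower bound in the next lemma uses the standard extremal example for the theorem of Crittenden and Vanden Eynden.

\begin{lemma}\label{lem:ap-pos}
$2^m\le\PBTD^+(\SL_{m,1})\le m2^m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cover}, a concept of $\SL_{m,1}$ that contains the first $2^m$ terms of a progression contains all its terms. So every concept has a spanning set of size at most $m2^m$.

For the lower bound, consider the concept $\nats_0$ and a set $S\seq\nats_0$ with $|S|<2^m$. Then $S$ misses some residue class $a$ modulo $2^m$. The complement of this class in $\nats_0$ is the union of the $m$ progressions $\{x\in\nats_0:x\equiv a+2^{i-1}\pmod{2^i}\}$, $i\in[m]$. Hence $S$ is not a weak spanning set of $\nats_0$. Both bounds now follow from Lemma~\ref{lem:known}. \qed
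\end{proof}

\paragraph{Positive and negative examples.}
Lemma~\ref{lem:cover} implies that two suitable points of a progression determine its generator up to a factor of at most $2^{m-1}$. With both kinds of examples, the teacher pays only for the logarithm of this ambiguity.

\begin{lemma}\label{lem:ap-upper}
$\PBTD(\SL_{m,1})\le7m^2$.
\end{lemma}

\begin{proof}
We define one predictor for each tuple
\[
(i_1,\ldots,i_{2m};t_1,\ldots,t_m)\in[m]^{2m}\times[2^{m-1}]^m\enspace.
\]
It maintains sets $A_1,\ldots,A_m$, which are initially empty, and guesses ``$x\in L$'' iff $x\in\bigcup_iA_i$. Suppose that its $j$-th error occurs at $x$, where $j\le2m$, and let $i=i_j$.
\begin{itemize}
\item If $A_i$ is empty, it sets $A_i=\{x\}$.
\item If $A_i=\{y\}$ and $t_i$ divides $x-y$, it sets $A_i=y+\spn{(x-y)/t_i}$.
\end{itemize}
In all other situations the sets remain unchanged.

We claim that, on every $L\in\SL_{m,1}$, one of these predictors errs at most $2m$ times. Write $L=L_1\cup\ldots\cup L_m$ with $L_i=c_i+\spn{g_i}$. We fix the entries of the tuple at the moment they are needed, and we maintain the following invariants whenever a point $x$ is about to be guessed:
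\begin{enumerate}
\item Each $A_i$ is empty, or equals $\{y\}$ or $y+\spn{g_i}$ for some $y\in L_i$ with $y<x$.
\item All elements of $L$ below $x$ belong to $\bigcup_iA_i$.
\end{enumerate}
A correct guess preserves both. Suppose that the $j$-th error occurs at $x$. By the first invariant, $x\in L\sm\bigcup_iA_i$. Choose $i=i_j$ such that $x\in L_i$. The set $A_i$ is not a progression, since it would then contain $x$. If it is empty, the update preserves the invariants. If $A_i=\{y\}$, let $t=(x-y)/g_i$. By the second invariant, the $t-1$ numbers $y+g_i,\ldots,x-g_i$ are covered by the $m-1$ sets $A_{i'}$ with $i'\ne i$, and these sets do not cover $x$. Lemma~\ref{lem:cover} gives $t\le2^{m-1}$. We may therefore choose $t_i=t$, and again the invariants are preserved. Each index $i$ is chosen at most twice, which proves the claim.

We combine the $Q=m^{2m}2^{m(m-1)}$ predictors by the weighted majority rule of Littlestone and Warmuth~\cite{LW}. All predictors start with weight $1$, we follow the weighted majority, and we halve the weight of each predictor that errs. Each of our errors multiplies the total weight by at most $3/4$, while some weight always remains at least $2^{-2m}$. So the number of our errors is at most
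\[
\frac{2m+\log Q}{\log(4/3)}=\frac{m^2+m+2m\log m}{\log(4/3)}\le7m^2\enspace.
\]
Lemma~\ref{lem:pred} completes the proof. \qed
\end{proof}

The last lemma of this section shows that a bounded number of examples per progression is not enough.

\begin{lemma}\label{lem:ap-lower}
$\NCTD(\SL_{m,1})=\Omega(m^{3/2}/\sqrt{\log m})$.
\end{lemma}

\begin{proof}
Let $p_1,\ldots,p_r$ be the first $r$ odd primes. For $x\in\nats_0$, put $\rho(x)=(x\bmod p_1,\ldots,x\bmod p_r)$. Let $K$ be the set of all $x$ such that $\rho(x)$ is none of the unit vectors $\vec e_1,\ldots,\vec e_r$. Then $x\in K$ iff some entry of $\rho(x)$ exceeds $1$, or two entries equal $1$, or all entries vanish. Thus $K$ is a union of
\[
\sum_{i=1}^r(p_i-2)+\binom r2+1=O(r^2\log r)
\]
progressions. For large $m$ we can choose $r=\Theta(\sqrt{m/\log m})$ such that this number is at most $m/2$. Let $q$ be the power of $2$ with $m/4<q\le m/2$. By the Chinese remainder theorem, the sets
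\[
X_{i,j}=\{x\in\nats_0:\rho(x)=\vec e_i\ \mbox{ and }\ x\equiv j\ (\mathrm{mod}\ q)\}\qquad(i\in[r],\ j\in[q])
\]
are non-empty, and they partition $\nats_0\sm K$. Given $Y\seq[r]\times[q]$ and $j\in[q]$, let $L_j$ be the progression of all $x\in\nats_0$ that are congruent to $j$ modulo $q$ and divisible by every $p_i$ with $(i,j)\notin Y$. Then
\[
K\cup L_1\cup\ldots\cup L_q=K\cup\bigcup_{(i,j)\in Y}X_{i,j}\enspace.
\]
So $\SL_{m,1}$ contains an $rq$-cube, and Lemma~\ref{lem:cube} applies. \qed
\end{proof}

Lemmas~\ref{lem:ap-pos}, \ref{lem:ap-upper} and~\ref{lem:ap-lower} prove Theorem~\ref{th:ap}. This also completes the proof of Theorem~\ref{th:dichotomy}.

\begin{remark}
The dichotomy of Theorem~\ref{th:dichotomy} holds for semi-linear subsets of $\nats_0^d$ in every dimension $d$. The lower bound is inherited from a coordinate axis. For $k=1$, Lemma~\ref{lem:cover} and the upper bound in Lemma~\ref{lem:ap-pos} hold for vectors with the same proofs. For $m=1$, one teaches $c+\spn{G}$ by the positive examples $\{c\}\cup(c+G)$, as in~\cite{GRSZ}. The student prefers constants with a larger coordinate sum and, for equal constants, smaller sets.
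\end{remark}

\section{Conclusions}

Preference-based teaching of linear sets needs a number of examples that does not depend on the size of the generators. We have shown that this property extends to unions of arithmetic progressions, and that it fails for all $m,k\ge2$. The failure is witnessed by finite subclasses, on which the PBTD equals the recursive teaching dimension~\cite{GRSZ}. From five generators on, it affects every valid teacher, and teaching a union of linear sets costs as much as transmitting its description bit by bit, up to a constant factor.

Several questions remain open. For $2\le k\le4$ we do not know whether $\NCTD(\SL_{2,k})$ is finite, nor where $\PBTD(\SL_{2,k}[N])$ lies between $\log\log N$ and $\log N$. The exponent of $m$ in $\PBTD(\SL_{m,1})$ is only confined to the range from $3/2$ to $2$. Finally, Corollary~\ref{cor:origin} leaves open the case of two components that both have origin $0$.

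\appendix

\section{Proof of Theorem~\ref{th:tight}}\label{app}

We construct windows that are full except for an arbitrarily prescribed set of odd-indexed Fibonacci numbers. The idea of defining the convergents of a continued fraction by a bounded number of linear inequalities was used by Nguyen and Pak~\cite{NP} for hardness results in Presburger arithmetic. Here we need in addition to switch each convergent on and off independently, and to do so within a single semigroup.

Section~\ref{app:golden} collects facts about the golden ratio. Section~\ref{app:five} builds a cube from five generators, and Section~\ref{app:inter} shows how to profit from further generators. The bounds are derived in Section~\ref{app:bounds}.

\subsection{Some Facts about the Golden Ratio}\label{app:golden}

Let $\varphi=(1+\sqrt5)/2$, and let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci numbers. Recall that
\begin{equation}\label{eq:fib}
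F_l\varphi-F_{l+1}=(-1)^{l+1}\varphi^{-l}\enspace,
\end{equation}
and that $\varphi^l<\sqrt5F_l$ for odd $l$. For $x\in\nats$, let
\[
O_x=\{j\varphi+z:\ j\in\{0,\ldots,x-1\},\ z\in\ints\}\enspace.
\]
The \emph{gaps} of $O_x$ are the distances between its consecutive points. The following facts belong to the classical theory around the three-distance theorem~\cite{Sos}. We include a proof because the constants matter.

\begin{lemma}\label{lem:golden}
Let $l\ge3$ and $F_l\le x<F_{l+1}$.
\begin{enumerate}
\item If $x=F_l$ and $l$ is odd, then $\fr(x\varphi)=\varphi^{-l}$. Otherwise $\fr(x\varphi)>\varphi^{2-l}$.
\item All gaps of $O_x$ are at most $\varphi^{2-l}$.
\item If $x=F_l$, then all gaps of $O_x$ are at least $\varphi^{1-l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:between}
F_l<x<F_{l+1}\ \Longrightarrow\ \|x\varphi\|>\varphi^{2-l}\enspace.
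\end{equation}
Let $z\in\ints$. Since $F_l^2-F_{l-1}F_{l+1}=\pm1$, there are integers $u,v$ with $(x,z)=u(F_l,F_{l+1})+v(F_{l-1},F_l)$. By~(\ref{eq:fib}), $|x\varphi-z|=\varphi^{-l}|u-v\varphi|$. The condition $F_l<uF_l+vF_{l-1}<F_l+F_{l-1}$ leaves two possibilities: either $u\le0$ and $v\ge2$, or $u\ge2$ and $v\le-1$. In both cases $|u-v\varphi|\ge2\varphi>\varphi^2$. This proves~(\ref{eq:between}).
\begin{enumerate}
\item This follows from~(\ref{eq:fib}) and~(\ref{eq:between}). For $x=F_l$ with $l$ even, note that $l\ge4$ and $\fr(x\varphi)=1-\varphi^{-l}>\varphi^{2-l}$.
\item Since $O_x$ grows with $x$, we may assume $x=F_l$. Given $0\le j<F_l$, let $j'=j+F_{l-1}$ if $j<F_{l-2}$, and $j'=j-F_{l-2}$ otherwise. Then $0\le j'<F_l$, and $(j'-j)\varphi$ is congruent modulo $1$ to $(-1)^l\varphi^{1-l}$ or to $(-1)^l\varphi^{2-l}$. So every point of $O_x$ has another point of $O_x$ within distance $\varphi^{2-l}$, always on the same side.
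\item Every $y$ with $1\le y<F_l$ satisfies $F_i\le y<F_{i+1}$ for some $2\le i\le l-1$. By~(\ref{eq:fib}) and~(\ref{eq:between}), $\|y\varphi\|\ge\varphi^{-i}\ge\varphi^{1-l}$. \qed
\end{enumerate}
\end{proof}

\subsection{A Cube of Windows with Five Generators}\label{app:five}

Throughout this section, we fix $n\ge1$ and put
\[
M=F_{2n+1}\ ,\qquad X=\{F_3,F_5,\ldots,F_{2n+1}\}\ ,\qquad\eta=\frac1{8M^2}\enspace.
\]
We first encode a subset of $X$ by a single real number.

\begin{lemma}\label{lem:beta}
For every $Y\seq X$ there is a $\beta\in\reals$ with the following properties.
\begin{enumerate}
\item For every $x\in\{2,\ldots,M\}\sm Y$ there is a $j\in\{0,\ldots,x-1\}$ with $\fr(\beta x-j\varphi)\le\fr(x\varphi)$.
\item For every $x\in Y$ and every $j\in\{0,\ldots,x-1\}$, we have $\fr(x\varphi)+\eta<\fr(\beta x-j\varphi)<1-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The minimum of $\fr(\beta x-j\varphi)$ over $0\le j<x$ is the distance from $\beta x$ to the largest point of $O_x$ that does not exceed it. If $x\notin X$, the first property therefore holds for every $\beta$, by parts 1 and 2 of Lemma~\ref{lem:golden}.

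Now let $x=F_l\in X$, so that $\fr(x\varphi)=\varphi^{-l}$, and put $\lambda_l=\varphi^{-l}/F_l$. For each $o\in O_x$ we define two open intervals \emph{of level $l$}:
\[
I^+_o=\frac ox+\bigl(0,\ \lambda_l/\varphi\bigr)\qquad\mbox{and}\qquad I^-_o=\frac ox+\bigl(\lambda_l,\ \varphi\lambda_l\bigr)\enspace.
\]
Both have length $\lambda_l/\varphi$. If $\beta\in I^+_o$, then $0<\beta x-o<\varphi^{-l}$, which gives the inequality in the first property. If $\beta\in I^-_o$ has distance more than $\eta$ from both endpoints, then
\[
\varphi^{-l}+\eta<\beta x-o<\varphi^{1-l}-\eta\enspace.
\]
By part 3 of Lemma~\ref{lem:golden}, the successor of $o$ in $O_x$ is at least $o+\varphi^{1-l}$. So all points of $O_x$ to the left of $\beta x$ are more than $\varphi^{-l}+\eta$ away from it, and all points to the right are more than $\eta$ away. This gives the inequalities in the second property.

By part 2 of Lemma~\ref{lem:golden}, the left endpoints of consecutive level-$l$ intervals of the same sign are at most $\varphi^2\lambda_l$ apart. Hence every open interval of length at least $(\varphi^2+1/\varphi)\lambda_l=2\varphi\lambda_l$ contains level-$l$ intervals of both signs. For $l\ge5$ this applies to every interval of level $l-2$, because $F_l\ge2F_{l-2}$ implies $\lambda_{l-2}/\varphi\ge2\varphi\lambda_l$.

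We can therefore choose nested intervals of levels $3,5,\ldots,2n+1$, where the interval of level $l$ has the sign ``$-$'' iff $F_l\in Y$. Let $\beta$ be the midpoint of the last one. Its distance from the endpoints of all chosen intervals is at least
\[
\frac{\lambda_{2n+1}}{2\varphi}>\frac1{2\sqrt5\,\varphi M^2}>\eta\enspace.
\]
This $\beta$ has both properties. \qed
\end{proof}

We now express the condition of Lemma~\ref{lem:beta} as membership in a semigroup.

\begin{lemma}\label{lem:five}
There is an $n$-cube that consists of $(5,2^{36n+27})$-windows of length $M-1$.
\end{lemma}

\begin{proof}
Fix $Y\seq X$, and let $\beta$ be as in Lemma~\ref{lem:beta}. It suffices to show that $\{x-2: x\in\{2,\ldots,M\}\sm Y\}$ is such a window. We proceed in three stages.

\smallskip
\noindent\textbf{Stage 1: a sum of three integer parts.}
For $y=(y_1,y_2)\in\nats_0^2$, write $j=y_1$ and $x=y_1+y_2+1$. Thus $y$ ranges over all pairs $(j,x)$ with $0\le j<x$. Consider the affine functions
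\[
f_1(y)=\beta x-j\varphi\ ,\qquad f_2(y)=x\varphi-f_1(y)\ ,\qquad f_3(y)=1-x\varphi\enspace,
\]
whose sum is identically $1$. Let $\tilde f_1,\tilde f_2,\tilde f_3$ be any functions such that
\begin{equation}\label{eq:approx}
f_i(y)\le\tilde f_i(y)\le f_i(y)+\eta\qquad\mbox{whenever }y_1+y_2<M\enspace.
\end{equation}
We claim that, for $2\le x\le M$,
\begin{equation}\label{eq:floors}
x\notin Y\iff\exists y\in\nats_0^2:\ y_1+y_2=x-1\ \mbox{ and }\ \sum_{i=1}^3\lfloor\tilde f_i(y)\rfloor\ge0\enspace.
\end{equation}
Put $\xi=\fr(x\varphi)>0$ and $\zeta=\fr(f_1(y))$.

If $x\notin Y$, we can choose $y$ such that $\zeta\le\xi$. The fractional parts of $f_1(y),f_2(y),f_3(y)$ are then $\zeta$, $\xi-\zeta$ and $1-\xi$. They sum to $1$, so $\sum_i\lfloor\tilde f_i(y)\rfloor\ge\sum_i\lfloor f_i(y)\rfloor=0$.

If $x\in Y$, then $\xi+\eta<\zeta<1-\eta$ for every admissible $y$, and $\xi\ge\varphi^{-(2n+1)}>\eta$. The fractional parts are now $\zeta$, $1+\xi-\zeta$ and $1-\xi$. They sum to $2$, and each is less than $1-\eta$. Hence $\sum_i\lfloor\tilde f_i(y)\rfloor=\sum_i\lfloor f_i(y)\rfloor=-1$. This proves~(\ref{eq:floors}).

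\smallskip
\noindent\textbf{Stage 2: three generators for the integer parts.}
Let $p_1,p_2,p_3$ be the pairwise coprime numbers $16M^3-1$, $16M^3$, $16M^3+1$, and let $P=p_1p_2p_3$. We obtain an affine function $\tilde f_i$ from $f_i$ by rounding:
\begin{itemize}
\item The coefficients of $y_1$ and $y_2$ are each replaced by the largest strictly smaller multiple of $1/p_i$.
\item The constant term is increased by $M/p_i$ and then rounded up to a multiple of $1/p_i$.
\end{itemize}
Since $(M+1)/p_i\le\eta$, condition~(\ref{eq:approx}) holds. Since $f_1+f_2+f_3=1$, we have
\[
P\sum_{i=1}^3\tilde f_i(y)=b-a_1y_1-a_2y_2
\]
for integers $a_1,a_2\in[P]$ and $b\in[2P]$. Let $S=\spn{P/p_1,P/p_2,P/p_3}$. For any numbers $t_i\in\frac1{p_i}\ints$, we have
\begin{equation}\label{eq:crt}
P(t_1+t_2+t_3)\in S\iff\lfloor t_1\rfloor+\lfloor t_2\rfloor+\lfloor t_3\rfloor\ge0\enspace.
\end{equation}
To see this, suppose that $\sum_it_i=\sum_in_i/p_i$ with $n_i\in\nats_0$. As the $p_i$ are pairwise coprime, $n_i/p_i\equiv t_i\pmod1$ for each $i$. So $n_i/p_i\ge\fr(t_i)$, and the right-hand side of~(\ref{eq:crt}) follows. For the converse, take $n_i=p_i\fr(t_i)$ and add $p_1\sum_i\lfloor t_i\rfloor$ to $n_1$.

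Combining~(\ref{eq:floors}) and~(\ref{eq:crt}), we obtain for $2\le x\le M$:
\begin{equation}\label{eq:two-eq}
x\notin Y\iff\exists y\in\nats_0^2:\ y_1+y_2=x-1\ \mbox{ and }\ b-a_1y_1-a_2y_2\in S\enspace.
\end{equation}

\smallskip
\noindent\textbf{Stage 3: two generators for $y_1$ and $y_2$.}
We merge the two conditions in~(\ref{eq:two-eq}) in the usual way, by writing them as digits to the base $D=3P$. Let
\[
G=\{DP/p_1,\ DP/p_2,\ DP/p_3,\ Da_1+1,\ Da_2+1\}\enspace.
\]
Then $Db+x-1\in\spn{G}$ iff there are $\sigma\in S$ and $y\in\nats_0^2$ such that
\[
D(\sigma+a_1y_1+a_2y_2)+(y_1+y_2)=Db+(x-1)\enspace.
\]
Since $a_1,a_2\ge1$ and $x-1<D$, this equation forces $y_1+y_2\le b<D$. It is therefore equivalent to the pair of equations $y_1+y_2=x-1$ and $\sigma+a_1y_1+a_2y_2=b$. By~(\ref{eq:two-eq}), $Db+x-1\in\spn{G}$ iff $x\notin Y$.

So $G$ and $w=Db+1$ define the desired window. The first three generators have greatest common divisor $D$, whence $\gcd(G)=1$. Finally, $w$ and all generators are at most $7P^2\le2^{27}M^{18}\le2^{36n+27}$, since $M\le4^n$. \qed
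\end{proof}

\subsection{The Interleaving Lemma}\label{app:inter}

To obtain the factor $k$ in Theorem~\ref{th:tight}, we merge $\ell$ windows into one. Giving each of them its own digit would lead to numbers of size $W^\ell$ and cancel the gain. Instead we keep them apart by strict convexity, as in Behrend's construction~\cite{Behrend}, which takes only a constant number of digits.

\begin{lemma}[Interleaving Lemma]\label{lem:inter}
Let $C_1,\ldots,C_\ell$ be $(k,W)$-windows of some length $M$. Let $C_0=\{0,\ldots,M-1\}$ and $q=\ell+1$. Then
\[
\{qx+e:\ 0\le e\le\ell,\ x\in C_e\}
\]
is an $(\ell(k+2),\,2^{29}\ell^9W^8)$-window of length $qM$.
\end{lemma}

\begin{proof}
For $e\in[\ell]$, let $C_e$ be defined by $G_e$ and $w_e$. Put
\[
D=13W\ ,\quad B=13\ell^2W\ ,\quad\tau_e=B^2+eB+e^2\ ,\quad u_e=w_e+M-1\enspace.
\]
Note that $B^2\le\tau_e\le3B^2$ and $u_e\le2W$. Let
\[
H=\bigcup_{e=1}^\ell\bigl(\{D\tau_eg:g\in G_e\}\cup\{D\tau_e-1\}\bigr)\enspace.
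\]
We claim that, for $e\in[\ell]$ and $0\le v<M$,
\begin{equation}\label{eq:separate}
D\tau_eu_e-v\in\spn{H}\iff u_e-v\in\spn{G_e}\enspace.
\end{equation}
The direction ``$\Leftarrow$'' follows from $D\tau_eu_e-v=D\tau_e(u_e-v)+v(D\tau_e-1)$. For ``$\Rightarrow$'', write
\[
D\tau_eu_e-v=D\sum_{f=1}^\ell n_f\tau_f-\sum_{f=1}^\ell z_f\ ,\quad\mbox{where } z_f\in\nats_0\mbox{ and }n_f-z_f\in\spn{G_f}\enspace.
\]
The left-hand side is at most $6DB^2W$, and the right-hand side is at least $\frac12DB^2\sum_fn_f$. Hence $\sum_fz_f\le\sum_fn_f\le12W<D$. Reduction modulo $D$ gives $\sum_fz_f=v$, and so $\sum_fn_f\tau_f=u_e\tau_e$. Since $12\ell^2W<B$, we may compare digits to the base $B$:
\[
\sum_fn_f=u_e\ ,\qquad\sum_ffn_f=eu_e\ ,\qquad\sum_ff^2n_f=e^2u_e\enspace.
\]
It follows that $\sum_f(f-e)^2n_f=0$. Thus $n_f=z_f=0$ for $f\neq e$, and $u_e-v=n_e-z_e\in\spn{G_e}$. This proves~(\ref{eq:separate}).

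Put $w'_e=D\tau_eu_e-(M-1)$. With $v=M-1-x$, (\ref{eq:separate}) says that
\[
w'_e+x\in\spn{H}\iff x\in C_e\qquad(0\le x<M)\enspace.
\]
So all $\ell$ windows occur in the single semigroup $\spn{H}$. It remains to move them to the same place.

Let $U=2WD\tau_\ell<2^{14}\ell^4W^4$ and $Z=U^2$. Then $H\seq[U]$, $0\le w'_e\le U$ and $Z\ge2U+M$. Since $\gcd(G_1)=1$, we have $\gcd(H)=1$. Hence every residue modulo $\min H$ is attained by a sum of fewer than $\min H$ elements of $H$, and $\spn{H}$ contains all integers that are at least $Z$. Define
\[
G=\{qh:h\in H\}\cup\{s_1,\ldots,s_\ell\}\ ,\quad\mbox{where }s_e=q(Z-w'_e)+e\enspace,
\]
and consider the window of length $qM$ that starts at $w=qZ$. Its multiples of $q$ all belong to $\spn{G}$. Any sum $s_e+s_f$ exceeds $2q(Z-U)\ge q(Z+M)$ and so lies beyond the window. Therefore, for $e\in[\ell]$ and $0\le x<M$, the number $qZ+qx+e$ belongs to $\spn{G}$ iff it belongs to $s_e+q\spn{H}$. This holds iff $w'_e+x\in\spn{H}$, that is, iff $x\in C_e$.

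Finally, $|G|\le\ell(k+2)$, and $\gcd(G)=1$ because $s_1\equiv1\pmod q$. The numbers $w$ and $qM$ and all generators are at most $q(Z+1)\le2^{29}\ell^9W^8$. \qed
\end{proof}

\subsection{The Bounds in Theorem~\ref{th:tight}}\label{app:bounds}

The upper bound follows from Lemma~\ref{lem:pred}, because $|\SL_{m,k}[N]|\le(N+1)^{m(k+1)}$.

For the lower bound, let $m\ge2$, $k\ge5$ and $n\ge1$. Put
\[
\ell=\max\{1,\lfloor k/7\rfloor\}\ge k/13\qquad\mbox{and}\qquad\mu=\lfloor m/2\rfloor\ge m/3\enspace.
\]
Start with the $n$-cube of Lemma~\ref{lem:five}. If $k\ge7$, apply the Interleaving Lemma to all $\ell$-tuples of its members. In either case we have an $\ell n$-cube of $(k,W)$-windows with $W\le2^{29}k^9\,2^{8(36n+27)}$. By the Window Lemma, $\SL_{2,k}[11W^3]$ contains an $\ell n$-cube $\cC$. The sets
\[
\bigcup_{i=0}^{\mu-1}(i+\mu L_i)\qquad\mbox{with }L_0,\ldots,L_{\mu-1}\in\cC
\]
form a $\mu\ell n$-cube in $\SL_{m,k}[11mW^3]$. There is an absolute constant $c\ge1$ such that $11mW^3\le(2^nmk)^c$.

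Now let $N\ge(mk)^{2c}$ and choose $n=\lfloor(\log N)/(2c)\rfloor$. Then $n\ge1$, hence $n\ge(\log N)/(4c)$, and $(2^nmk)^c\le N$. Lemma~\ref{lem:cube} yields
\[
\NCTD(\SL_{m,k}[N])\ge\frac{\mu\ell n}2\ge\frac{mk\log N}{312\,c}\enspace.
\]
Theorem~\ref{th:tight} follows with $\gamma=312\,c$. \qed

\end{document}
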